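# Limits of Stabilization for the Holonomic Gradient Method: Optimal Error Modes and an Error Floor for MIMO Outage Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The holonomic gradient method (HGM) evaluates a function by integrating a differential system from inexact initial conditions. Danufane, Ohara, Takayama, and Siriteanu stated that gauge transformations can always make such a system *stabile*. We determine how far any reformulation can go, for forward integration and first-order sensitivity to the initial conditions. We admit systems of any dimension, linear or not, that are built from algebraic functions, exponentials, and logarithms. Let $F$ be holonomic, with differential Galois Lie algebra $\mathfrak g$. Every function in $[\mathfrak g,\mathfrak g]F$ is an error mode of every such system for $F$. One system has exactly the error modes $\mathfrak gF$, and it is optimal up to a power of the variable times the size of $F$ and its derivatives. We apply this to multiple-input multiple-output (MIMO) outage probabilities as the Rician factor grows. Take any closed semialgebraic outage region. For almost every line-of-sight matrix outside it whose nearest outage matrix is a smooth boundary point, every such system has an error floor: the outage probability decays exponentially, but the error does not decay. For maximal-ratio combining with distinct positive line-of-sight singular values, the largest of which exceeds the threshold, we find the exact optimal growth rate of the relative error. The Kang–Alouini determinant attains it.

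## I. Introduction

### A. Background and Model

Under Rician fading, a MIMO channel matrix is the sum of a line-of-sight (LoS) matrix and Gaussian scattering, with power ratio $K$. An outage probability is the Gaussian measure of a set of channel matrices. If the LoS matrix lies outside this set, the probability decays exponentially in $K$, so it must be computed with small relative error.

For the usual receivers this probability is *holonomic* in $K$, i.e., it satisfies a linear ordinary differential equation (LODE) with polynomial coefficients. HGM [2] computes initial conditions at a convenient point and integrates from there. The initial conditions are never exact. We ask how much of their error must survive when the differential system is chosen as well as possible.

### B. Previous Work and Its Limitations

Siriteanu *et al.* [3], [4] applied HGM to zero-forcing (ZF) detection, integrating from small to large $K$. Danufane *et al.* [1] treated maximal-ratio combining (MRC), starting from the determinant of Kang and Alouini [5]. Its entries are

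$$H_n^k(x,\lambda)=\int_0^x y^ke^{-y}\,{}_0F_1(;n;\lambda y)\,dy .\tag{1}$$

They found that HGM fails with respect to (w.r.t.) the noncentrality $\lambda$, because their LODE has a spurious solution of size $\lambda^{k-n+1}e^{\lambda}$. They called a LODE *stabile* for a function if no solution outgrows that function, and they obtained a stabile system w.r.t. the threshold $x$. They also stated, with the proof omitted, that gauge transformations turn any system that is not stabile into a stabile one of lower dimension [1, Thm. 7]. They proposed this as a remedy for other transceivers too.

It is classical that forward integration of a given LODE loses a subdominant solution; see [6]. Takayama, Yaguchi, and Zhang [7] compare remedies for HGM, including the Riccati transformation, continuous orthonormalization, a heuristic projection, and boundary-value methods. These works analyze particular equations or solvers. They give no bound that holds for all systems producing a given function.

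### C. Alternative Computation by Nonlinear Systems

A useful lower bound must cover more than LODEs with rational coefficients. The gauge transformations of [1] contain exponentials, and the determinant is nonlinear in the integrated quantities. One may also integrate $\log F$, add redundant states, or add damping terms that vanish on the exact solution. We therefore admit every system whose right-hand side and output are elementary in both the variable and the state.

Our main tool is differential Galois theory [8]. Our treatment of exponentials and logarithms adapts the differential-form argument of Ax [9] and Rosenlicht [10]. Galois groups have been combined with variational equations before, to prove nonintegrability [11]. The reduction of the MRC determinant to three functions per column is due to Vidunas and Takemura [12].

### D. Contribution: Sharp Limits for Forward HGM

1. For every holonomic function $F$, we identify error modes that no elementary system can avoid. We also construct a system that is optimal up to a power of the variable times the size of $F$ and its derivatives (Theorem 1).
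2. We prove an error floor in $K$, at fixed LoS matrix, for every closed semialgebraic outage region. It holds for almost every LoS matrix outside the region whose nearest outage matrix is a smooth boundary point (Theorem 2).
3. For MRC with distinct positive LoS singular values, the largest of which exceeds the threshold, we find the optimal error exponent exactly (Theorem 3).
4. For $k\ge n-1$, a solution of size $\lambda^{k-n+1}e^\lambda$ survives in every elementary system for (1) w.r.t. $\lambda$ (Corollary 1). Thus [1, Thm. 7] fails when stability is measured in the computed value.

All results concern forward integration and first-order errors in the initial conditions. They do not restrict backward integration, boundary-value methods, restarts, or the successful integration w.r.t. $x$ in [1].

### E. Notation

- Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or Frobenius norm.
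- $i=1:N$ enumerates $1,\dots,N$; $a_+=\max(a,0)$; $\Delta(\boldsymbol\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$.
- A prime or $\partial$ denotes $d/dK$. Asymptotic statements refer to $K\to+\infty$, and $O(K^{-\infty})$ means $O(K^{-M})$ for every $M$.
- $\mathcal M$ is the field of functions that are meromorphic near some half-line $(K_1,\infty)$. Functions that agree for large $K$ are identified.

### F. Paper Organization

Section II defines the model and the error modes. Section III treats general holonomic functions, Section IV general receivers, and Section V MRC. The proofs are in Appendices A–C.

## II. MIMO Model, Outage Probability, Error Modes

We write the $N_{\rm R}\times N_{\rm T}$ channel matrix as

$$\mathbf H=\mathbf H_{\rm d}+K^{-1/2}\mathbf H_{\rm r},$$

where $\mathbf H_{\rm d}$ is fixed and $\mathbf H_{\rm r}$ has independent $\mathcal{CN}(0,1)$ entries. For $\|\mathbf H_{\rm d}\|^2=N_{\rm R}N_{\rm T}$, this is the model of [1] with the LoS power held constant instead of the total power.

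We identify channel matrices with vectors $\mathbf h\in\mathbb R^N$, where $N=2N_{\rm R}N_{\rm T}$. An *outage region* is a closed semialgebraic set $\mathcal A\subset\mathbb R^N$, and its outage probability is

$$F(K)=\int_{\mathcal A}\rho_K(\mathbf h-\mathbf h_{\rm d})\,d\mathbf h,\qquad \rho_K(\mathbf h)=(K/\pi)^{N/2}e^{-K\|\mathbf h\|^2}.\tag{2}$$

The integral of the exponential of a polynomial over a domain given by polynomial inequalities is holonomic in its parameters [13]. Hence $F$ is holonomic.

**Definition 1.** An *elementary system* has the form

$$\mathbf y'=\mathbf R(K,\mathbf y,\mathbf z),\qquad\text{with output } R_0(K,\mathbf y,\mathbf z),\tag{3}$$

where $\mathbf R$ and $R_0$ are rational functions over $\mathbb C$. The auxiliary variables $\mathbf z$ are obtained from $(K,\mathbf y)$ in finitely many steps. Each step does one of the following:

- it takes the exponential or logarithm of a rational function of the variables already available;
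- it defines some new variables by equally many polynomial equations in the new and the available variables.

The system *computes* $F$ if it has a continuous trajectory on some $[K_0,\infty)$ with output $F$, along which no denominator, no argument of a logarithm, and no Jacobian determinant of a polynomial step vanishes.

Near the trajectory, $\mathbf z$ is locally a holomorphic function of $(K,\mathbf y)$. We write $\nabla$ for the gradient in $\mathbf y$ after substituting this function.

**Definition 2.** The *error modes* of (3) are the functions $\nabla R_0\cdot\boldsymbol\eta$, where $\boldsymbol\eta'=(\nabla\mathbf R)\boldsymbol\eta$ along the trajectory. The *amplification* $A(K)$ is the norm of the gradient of the output at $K$ w.r.t. $\mathbf y(K_0)$. The *relative amplification* is $\kappa(K)=A(K)/|F(K)|$.

The error modes are the first-order output errors caused by errors in $\mathbf y(K_0)$. They form a finite-dimensional vector space. Each of them is $O(A)$, and $A=O(\sum_i|g_i|)$ for any spanning set $\{g_i\}$.

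**Remark 1.** For a scalar LODE, the error modes are its solutions. It is therefore stabile in the sense of [1] exactly when $\kappa$ is bounded. For systems, [1] compares norms of whole state vectors. Rescaling an auxiliary component can change that comparison without changing any computed value of $F$, so we measure the output.

## III. Optimal Error Modes of a Holonomic Function

Let $F$ satisfy a LODE of order $m$ over $\mathbb C(K)$, with solution space $V\subset\mathcal M$. Put $\mathbf f=(F,F',\dots,F^{(m-1)})^{\sf T}$. Let $E$ be the Picard–Vessiot field, generated over $\mathbb C(K)$ by $V$ and its derivatives, and let $G$ be its differential Galois group. The Lie algebra $\mathfrak g$ of $G$ consists of the derivations of $E$ that vanish on $\mathbb C(K)$ and commute with $\partial$ [8, Ch. 1]. It acts linearly on $V$.

**Theorem 1.** *Let $F$ be holonomic.*

*(a) For every $X\in[\mathfrak g,\mathfrak g]$, the function $XF$ is an error mode of every elementary system that computes $F$.*

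*(b) Some elementary system of dimension $\dim\mathfrak g$ computes $F$ and has exactly the error modes $XF$, $X\in\mathfrak g$.*

*(c) There is an $M$ such that every function in $\mathfrak gF$ differs from a function in $[\mathfrak g,\mathfrak g]F$ by $O(K^M\|\mathbf f\|)$.*

*Proof:* See Appendix A. ∎

Consequently, if $A_*$ is the amplification of the system in (b) and $A$ that of any other elementary system for $F$, then

$$A_*=O\big(A+K^M\|\mathbf f\|\big).$$

**Remark 2.** Theorem 1 gives a valid replacement for [1, Thm. 7]. Some elementary system has amplification bounded by a power of $K$ times $\|\mathbf f\|$ if and only if all functions in $[\mathfrak g,\mathfrak g]F$ obey such a bound.

For example, the Airy equation, a test case in [7], has $\mathfrak g=\mathfrak{sl}_2$. Hence $\mathrm{Bi}$ is an error mode of every elementary system that computes $\mathrm{Ai}$.

## IV. Error Floor for General Receivers

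Applying Theorem 1 seems to require the LODE of the receiver, which is rarely known. The next theorem needs only the local geometry of the outage region.

Call $\mathbf h_*\in\partial\mathcal A$ *smooth* if, near $\mathbf h_*$, we have $\mathcal A=\{g\le0\}$ for a real-analytic $g$ with nonzero gradient. Let $\mathbf n$ be the outward unit normal there. Let $T(\mathbf h_*)\in[0,\infty]$ be the supremum of those $t\ge0$ for which $\mathbf h_*$ is a nearest point of $\mathcal A$ to $\mathbf h_*+t\mathbf n$.

**Theorem 2.** *Let $\mathbf h_*$ be a smooth boundary point of an outage region $\mathcal A$. For all but countably many $t\in(0,T(\mathbf h_*))$, the following holds for $\mathbf h_{\rm d}=\mathbf h_*+t\mathbf n$. Every elementary system that computes (2) has an error mode*

$$1+O(K^{-\infty}).\tag{4}$$

*Hence, for some $C>0$ and all large $K$,*

$$\kappa(K)\ge C\sqrt K\,e^{t^2K}.$$

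*In particular, (4) holds for Lebesgue-almost every $\mathbf h_{\rm d}\notin\mathcal A$ that has a smooth boundary point as a nearest point of $\mathcal A$.*

*Proof:* See Appendix B. ∎

Thus, to first order, an initial error in a generic direction leaves a nondecaying absolute error in an exponentially small probability. The theorem covers the following cases, for all antenna numbers and positive thresholds. Here $\Gamma$ is the signal-to-noise ratio and $\mathbf H=(\mathbf h_1\ \mathbf H_2)$.

- **Mutual information.** The function $\det(\mathbf I+\Gamma\mathbf H\mathbf H^{\sf H})$ has positive derivative under scaling of $\mathbf H\neq\mathbf 0$. Every boundary point is therefore smooth, and (4) holds for almost every LoS matrix outside the outage region.
- **Minimum mean-square error detection.** The same is true for $\Gamma\mathbf h_1^{\sf H}(\mathbf I+\Gamma\mathbf H_2\mathbf H_2^{\sf H})^{-1}\mathbf h_1$, by scaling $\mathbf h_1$.
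- **ZF, with $N_{\rm R}\ge N_{\rm T}$.** The boundary is smooth wherever $\mathbf H_2$ has full column rank.
- **MRC.** The boundary is smooth wherever the largest singular value is simple. The normal ray at a rank-one boundary point consists of multiples of that point, and $T=\infty$ by convexity. So rank-one LoS matrices outside the region are covered, apart from countably many amplitudes in each direction.

**Remark 3.** Some exceptions are necessary. For a scalar channel with $\mathcal A=\{|h-1|\ge1\}$ and $h_{\rm d}=1$, we have $t=T$, and $F=e^{-K}$ needs no integration. Remark 4 shows that smoothness cannot be dropped either.

## V. Exact Error Exponent for MRC

Let $s=\min(N_{\rm R},N_{\rm T})$ and $n=|N_{\rm R}-N_{\rm T}|+1$. As in [1], assume that $\mathbf H_{\rm d}$ has singular values $0<\sigma_1<\dots<\sigma_s$. Let $\phi_s$ be the largest eigenvalue of $K\mathbf H^{\sf H}\mathbf H$. We study

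$$F(K)=\Pr(\phi_s\le x),\qquad x=x_0+\gamma K,\qquad\lambda_j=\sigma_j^2K,\tag{5}$$

where $x_0,\gamma\ge0$ are not both zero. The case $x_0=0$ is the model of Section II. The case $x_0=\gamma$ is the constant-total-power outage probability of [1]. The case $\gamma=0$ is HGM w.r.t. the noncentrality at a fixed threshold.

The formula of Kang and Alouini [5], [1, Thm. 1] can be written as

$$F=\frac{\det[M_i(x,\lambda_j)]_{i,j=1:s}}{\Delta(\boldsymbol\lambda)},\qquad M_i(x,\lambda)=\int_0^xy^{i-1}f_n(y;\lambda)\,dy.\tag{6}$$

Here $f_n(y;\lambda)=y^{n-1}e^{-y-\lambda}\,{}_0F_1(;n;\lambda y)/(n-1)!$ is the noncentral gamma density. Its $i$th moment $\mu_i(\lambda)$ is a monic polynomial of degree $i$.

With the modified Bessel functions $I_0$ and $I_1$, define

$$u(x,\lambda)=e^{-x-\lambda}I_0(2\sqrt{x\lambda}),\qquad w(x,\lambda)=e^{-x-\lambda}\sqrt{x\lambda}\,I_1(2\sqrt{x\lambda}),\qquad p(x,\lambda)=\int_0^xu(y,\lambda)\,dy .$$

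Appendix C-1 shows, following [12], that

$$M_i=\mu_{i-1}(\lambda)\,p+\alpha_iu+\beta_iw,\qquad\alpha_i,\beta_i\in\mathbb Q[x,\lambda,\lambda^{-1}].\tag{7}$$

It also shows that $\mathbf v_j=(p,u,w)^{\sf T}(x,\lambda_j)$ satisfies, along (5),

$$\mathbf v_j'=\begin{pmatrix}0&\gamma&-1/K\\0&-c_j&\zeta_j'/\zeta_j\\0&\zeta_j'&-c_j\end{pmatrix}\mathbf v_j,\qquad c_j=\gamma+\sigma_j^2,\quad\zeta_j=x\lambda_j .\tag{8}$$

Equations (8) for $j=1:s$, with the output given by (6) and (7), form an elementary system of dimension $3s$. We call it the *determinantal system*.

**Theorem 3.** *Let $F$ be given by (5), with $0<\sigma_1<\dots<\sigma_s$ and $\sigma_s>\sqrt\gamma$. Every elementary system that computes $F$ satisfies*

$$\liminf_{K\to\infty}\frac{\log\kappa(K)}{K}\ \ge\ (\sigma_s-\sqrt\gamma)^2 .\tag{9}$$

*For the determinantal system, the limit exists and equals $(\sigma_s-\sqrt\gamma)^2$.*

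*Proof:* See Appendix C. ∎

Unlike Theorem 2, this result has no exceptional set.

**Remark 4.** Put $d_j=(\sigma_j-\sqrt\gamma)_+$ and $\Sigma=\sum_jd_j^2$. Appendix C-2 shows that $F=e^{-\Sigma K+o(K)}$. Take $x_0=0$.

- If only $\sigma_s$ exceeds $\sqrt\gamma$, then $\Sigma=d_s^2$, and the exponent in Theorem 2 is attained.
- If two or more singular values exceed $\sqrt\gamma$, the nearest outage matrix is not a smooth boundary point. Then $d_s^2<\Sigma$, so the absolute error of the determinantal system decays exponentially. There is no floor, although the relative error still grows exponentially.

**Corollary 1.** *Fix $x>0$ and integers $n\ge1$ and $k\ge n-1$. Every elementary system in the variable $\lambda$ that computes $H_n^k(x,\lambda)$ has the error mode $e^{\lambda}\mu_{k-n+1}(\lambda)\sim\lambda^{k-n+1}e^\lambda$. Its relative amplification is at least $e^{\lambda-O(\sqrt\lambda)}$.*

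*Proof:* See Appendix C-5. ∎

This mode has the size of the solution $h_4$ that [1] identified as the cause of failure.

## VI. Summary and Conclusions

Among elementary differential systems, the best forward amplification for a holonomic function is determined by its differential Galois Lie algebra, up to the term $K^M\|\mathbf f\|$. For outage probabilities with a smooth nearest outage matrix, this produces an error floor in $K$ at almost every LoS matrix. For MRC under the assumptions of Theorem 3, the determinantal system already has the optimal error exponent. In these cases, gauge transformations and nonlinear changes of state cannot prevent exponential growth of the relative error. Avoiding it requires a different kind of change, such as a different integration variable or information from more than one point.

## Appendix A: Proof of Theorem 1

### 1) Commutators Yield Error Modes

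Part (a) follows by linearity from the next lemma.

**Lemma 1.** *Let $E\subset\mathcal M$ be a differential field containing $\mathbb C(K)$ and $F$. Let $X_1,X_2$ be derivations of $E$ that vanish on $\mathbb C(K)$ and commute with $\partial$. Then $[X_1,X_2]F$ is an error mode of every elementary system that computes $F$.*

*Proof:* Call a rational function of $(K,\mathbf y,\mathbf z)$ *admissible* if its denominator has no zero on the trajectory. By induction over the steps, the partial derivatives of $\mathbf z$ w.r.t. $K$ and $\mathbf y$ are admissible. The components of the trajectory are analytic, and they generate over $E$ a differential field $\mathcal L=E(\mathbf y,\mathbf z)\subset\mathcal M$.

The $j$th exponential or logarithmic step, $j=1:l$, gives elements $a_j,b_j\in\mathcal L$ with $b_j=e^{a_j}$. For a derivation $D$ of $\mathcal L$ over $\mathbb C$, define $\boldsymbol\omega(D)\in\mathcal L^l$ by

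$$\omega_j(D)=\frac{Db_j}{b_j}-Da_j .$$

This map is $\mathcal L$-linear. Direct calculation gives

$$\boldsymbol\omega(\partial)=\mathbf 0,\qquad\boldsymbol\omega([D_1,D_2])=D_1\boldsymbol\omega(D_2)-D_2\boldsymbol\omega(D_1).\tag{10}$$

*Step 1: $X=[X_1,X_2]$ extends to a derivation $D$ of $\mathcal L$ with $\boldsymbol\omega(D)=\mathbf 0$.*

Let $\mathcal N$ be the space of derivations of $\mathcal L$ that vanish on $E$, and put $U=\boldsymbol\omega(\mathcal N)$. If $D\in\mathcal N$, then $[\partial,D]\in\mathcal N$, and (10) gives $\boldsymbol\omega([\partial,D])=\partial\boldsymbol\omega(D)$. So the subspace $U$ is closed under differentiation.

The derivative of a row of the reduced echelon basis of $U$ lies in $U$ and vanishes in all pivot positions. It is therefore zero. Hence $U$ is the common kernel of some linear forms $\ell$ with coefficients in $\mathbb C$.

Extend $X_1,X_2$ to derivations $D_1,D_2$ of $\mathcal L$, which is possible in characteristic zero. Since $X_i$ commutes with $\partial$, we have $[\partial,D_i]\in\mathcal N$. For each of the forms $\ell$, it follows that

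$$\partial\,\ell(\boldsymbol\omega(D_i))=\ell(\boldsymbol\omega([\partial,D_i]))=0 .$$

Thus $\ell(\boldsymbol\omega(D_i))\in\mathbb C$, and (10) gives $\ell(\boldsymbol\omega([D_1,D_2]))=0$. So $\boldsymbol\omega([D_1,D_2])\in U$. Subtracting a suitable element of $\mathcal N$ from $[D_1,D_2]$ yields $D$.

*Step 2: $D$ yields the error mode.*

For every admissible $R$ we have

$$DR=\nabla R\cdot D\mathbf y .\tag{11}$$

It suffices to check this for the components of $\mathbf z$, by induction over the steps. For an exponential or logarithm it is the equation $\omega_j(D)=0$. For a polynomial step, apply $D$ to the equations and invert the Jacobian.

Let $R_i$ be the $i$th derivative of $R_0$ along the flow of (3). It is admissible, and it equals $F^{(i)}$ on the trajectory. By (11),

$$(XF)^{(i)}=X(F^{(i)})=\nabla R_i\cdot D\mathbf y .$$

The error mode $g=\nabla R_0\cdot\boldsymbol\eta$ satisfies $g^{(i)}=\nabla R_i\cdot\boldsymbol\eta$, because differentiation in $K$ commutes with differentiation in the initial value.

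Choose a large $K_*$ at which $D\mathbf y$ and $XF$ are holomorphic. The variational equation is linear and regular on $[K_0,\infty)$, so it has a solution with $\boldsymbol\eta(K_*)=(D\mathbf y)(K_*)$. Then $g$ and $XF$ have the same Taylor series at $K_*$, and $g=XF$. ∎

### 2) Construction for Part (b)

Let $\mathbf Y$ be the Wronskian matrix of a basis of $V$. Then $\mathbf Y'=\mathbf P\mathbf Y$ with $\mathbf P$ rational, and $\mathbf f=\mathbf Y\mathbf c$ with $\mathbf c$ constant.

The algebraic relations over $\mathbb C(K)$ among the entries of $\mathbf Y$ define a $G$-torsor in $GL_m$ [8, Ch. 1]. It is smooth of dimension $r=\dim\mathfrak g$. Choose generators of these relations that are polynomial in $K$. Their Jacobian w.r.t. the matrix entries has rank $m^2-r$ at $\mathbf Y(K)$ for all but finitely many $K$. Take $K_0$ beyond these points and beyond the poles of $\mathbf P$.

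We choose $m^2-r$ constant linear combinations $\boldsymbol\Pi$ of the generators and $r$ constant linear forms $\boldsymbol\ell$ on matrices. We require the Jacobian of $(\boldsymbol\Pi,\boldsymbol\ell)$ to be nonsingular at $\mathbf Y(K)$ for every real $K\ge K_0$.

Such a choice exists. For each $K$, the bad choices lie in a complex hypersurface, which has real codimension two. The bad pairs of a real $K$ and a choice thus form a real-analytic set of codimension at least two. Its projection to the space of choices has measure zero.

Define the auxiliary matrix $\mathbf Z$ by the polynomial step $\boldsymbol\Pi(K,\mathbf Z)=\mathbf 0$, $\boldsymbol\ell(\mathbf Z)=\mathbf y$. Consider the system

$$\mathbf y'=\boldsymbol\ell(\mathbf P\mathbf Z),$$

whose output is the first entry of $\mathbf Z\mathbf c$. It computes $F$ along $\mathbf Z=\mathbf Y$.

For $\mathbf C\in G$, the matrix $\mathbf Y\mathbf C$ satisfies the same relations and the same LODE, so it also gives a trajectory. Differentiating at $\mathbf C=\mathbf I$ shows that $\boldsymbol\ell(\mathbf Y\mathbf X)$ solves the variational equation for each $\mathbf X\in\mathfrak g$, with error mode $XF$. Since $\mathbf Y\mathbf X$ is annihilated by the Jacobian of $\boldsymbol\Pi$, the map $\mathbf X\mapsto\boldsymbol\ell(\mathbf Y\mathbf X)$ is injective. By dimension, these are all the solutions. ∎

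### 3) Exponential Parts and Part (c)

We use the following standard facts [8, Chs. 3, 7, 8], [14]. The companion system has a formal fundamental matrix

$$\hat{\mathbf Y}=\hat{\mathbf B}K^{\boldsymbol\Lambda}e^{\mathbf Q}.$$

Here $\hat{\mathbf B}$ is an invertible matrix of formal Laurent series in $K^{-1/\nu}$, for some positive integer $\nu$. The matrix $\mathbf Q$ is diagonal, and its entries $q$ are polynomials in $K^{1/\nu}$ without constant term. The matrix $\boldsymbol\Lambda$ is constant and commutes with $\mathbf Q$.

Multisummation in a nonsingular direction near the positive axis gives an actual fundamental matrix $\mathbf Y=\mathbf BK^{\boldsymbol\Lambda}e^{\mathbf Q}$ with $\mathbf B\sim\hat{\mathbf B}$. The assignment $\hat{\mathbf Y}\mapsto\mathbf Y$ extends to an isomorphism of differential fields over $\mathbb C(K)$. Grouping the columns by $q$ gives $V=\bigoplus_qV_q$. Finally, $G$ contains the *exponential torus*. Its character group is the additive group generated by the $q$, and it acts on $V_q$ by the character $q$.

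These facts have two consequences.

**(E1)** Under the torus, $\mathfrak g=\bigoplus_\omega\mathfrak g_\omega$ with $\mathfrak g_\omega V_q\subset V_{q+\omega}$. For $\omega\ne0$ we have $\mathfrak g_\omega\subset[\mathfrak g,\mathfrak g]$, because some element of the Lie algebra of the torus acts on $\mathfrak g_\omega$ as the identity.

**(E2)** For some $M_0$, every function in $V_q$ is $O(K^{M_0}|e^q|)$. Conversely, if $g\in V$ has a nonzero component in $V_q$, then

$$e^q=O\big(K^{M_0}\|\mathbf g\|\big),\qquad\mathbf g=(g,\dots,g^{(m-1)})^{\sf T}.$$

This follows by writing $\mathbf g=\mathbf Y\mathbf c$ as $e^{\mathbf Q}\mathbf c=K^{-\boldsymbol\Lambda}\mathbf B^{-1}\mathbf g$.

By (E1), each $X\in\mathfrak g$ is the sum of some $X_0\in\mathfrak g_0$ and an element of $[\mathfrak g,\mathfrak g]$. The function $X_0F$ has a component in $V_q$ only if $F$ has one. By (E2), $X_0F=O(K^{2M_0}\|\mathbf f\|)$. This proves (c). ∎

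## Appendix B: Proof of Theorem 2

We show that the asymptotic series of $F$ is not a rational function of $K$ and its own derivatives. Galois theory then converts this fact into an error mode.

### 1) The Asymptotic Series

Write $\mathbf h=\mathbf h_*+\boldsymbol\xi+z\mathbf n$, with $\boldsymbol\xi$ in orthonormal coordinates on the tangent space. Locally, $\mathcal A=\{z\le\psi(\boldsymbol\xi)\}$, where $\psi$ is analytic and

$$\psi=\tfrac12\boldsymbol\xi^{\sf T}\mathbf S\boldsymbol\xi+O(\|\boldsymbol\xi\|^3).$$

Let $\mathbb F$ be the countable field generated over $\mathbb Q$ by the Taylor coefficients of $\psi$. We prove (4) for every $t\in(0,T)$ that is transcendental over $\mathbb F$.

Choose $T_1\in(t,T)$. The open ball of radius $T_1$ about $\mathbf h_*+T_1\mathbf n$ misses $\mathcal A$. Therefore $\mathbf h_*$ is the unique nearest point to $\mathbf h_{\rm d}$, and $\mathbf I-T_1\mathbf S\succeq\mathbf 0$. Hence $\mathbf I-t\mathbf S\succ\mathbf 0$.

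The Gaussian density satisfies $\partial_K\rho_K=\frac1{2K}\operatorname{div}(\mathbf h\,\rho_K)$. Insert a smooth cutoff $\chi$ that equals one near $\mathbf h_*$, and apply the divergence theorem. This gives

$$F'=\frac{(K/\pi)^{N/2}}{2K}\int\chi\,(\psi-t-\boldsymbol\xi\cdot\nabla_{\boldsymbol\xi}\psi)\,e^{-K[\|\boldsymbol\xi\|^2+(t-\psi)^2]}\,d\boldsymbol\xi+\text{remainder}.$$

The remainder and all its derivatives are $O(e^{-(t^2+\delta)K})$ for some $\delta>0$.

The phase is $t^2+\boldsymbol\xi^{\sf T}(\mathbf I-t\mathbf S)\boldsymbol\xi+O(\|\boldsymbol\xi\|^3)$. Laplace's method [15, Thm. 7.7.5] yields

$$F'\sim J\epsilon\,\hat b,\qquad\epsilon=K^{-1/2}e^{-t^2K},\qquad\hat b=\sum_{k\ge0}b_kK^{-k},$$

where $J=[4\pi\det(\mathbf I-t\mathbf S)]^{-1/2}$ and $b_0=-t$. Each $b_k$ is a polynomial over $\mathbb F$ in $t$ and the entries of $(\mathbf I-t\mathbf S)^{-1}$. So it is a rational function over $\mathbb F$ with no pole at $t=0$. The expansion can be differentiated termwise, since differentiation in $K$ gives integrals of the same type.

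Since $F\to0$, integration gives

$$F\sim\hat F_0:=J\epsilon\,\hat a,\qquad\hat a=\sum_{k\ge0}a_kK^{-k},$$

where $\mathsf D\hat a=\hat b$ and $\mathsf D=\partial-t^2-\frac1{2K}$. Explicitly, $a_0=1/t$ and

$$a_k=-t^{-2}\big[(k-\tfrac12)a_{k-1}+b_k\big].$$

By induction, as a rational function near $t=0$,

$$a_k=(-1)^k(\tfrac12)_k\,t^{-2k-1}\,(1+O(t)),\tag{12}$$

where $(\cdot)_k$ is the Pochhammer symbol. These poles reflect the error-function term in Bleistein's uniform expansion [16].

### 2) The Series Is Not Rational in Its Derivatives

**Lemma 2.** *If $t$ is transcendental over $\mathbb F$, then $\hat F_0\notin\mathbb C(K)(\hat F_0',\hat F_0'',\dots)$.*

*Proof:* Suppose otherwise. We have $\hat F_0^{(i+1)}=J\epsilon\,\mathsf D^i\hat b$, and $\epsilon$ is transcendental over $\mathbb C((1/K))$. Clearing denominators and comparing powers of $\epsilon$ gives

$$\pi_1\hat a=\pi_0,\qquad\pi_1\neq0,\qquad\pi_0,\pi_1\in\mathbb C[1/K,\hat b,\mathsf D\hat b,\dots].\tag{13}$$

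Apply to each coefficient an $\mathbb F(t)$-linear map $\mathbb C\to\mathbb F(t)$ that does not annihilate $\pi_1$. This gives (13) with $\mathbb F(t)$ in place of $\mathbb C$.

Since $t$ is transcendental, we may now regard it as an indeterminate and expand at $t=0$. The coefficients of all $\mathsf D^i\hat b$ are regular there. After multiplication by a polynomial in $t$, we therefore have $\pi_0,\pi_1\in\mathbb F[[t,1/K]]$.

Substitute $1/K=t^2\tau$, which is an injective operation. Each $\pi_i$ becomes a power series in $t$ whose coefficients are *polynomials* in $\tau$. By (12), $t\hat a$ becomes a power series in $t$ with constant term

$$\Theta(\tau)=\sum_{k\ge0}(-1)^k(\tfrac12)_k\,\tau^k .$$

In the identity $\pi_1\cdot t\hat a=t\pi_0$, take the lowest power of $t$ that occurs in $\pi_1$. Its coefficient shows that a nonzero polynomial times $\Theta$ is a polynomial. This is impossible, because $\Theta$ has radius of convergence zero. ∎

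### 3) The Error Mode

Put $q_0=-t^2K$. The series $\hat F_0$ formally solves the LODE of $F$. Let $F_0\in V_{q_0}$ be its image under the isomorphism of Appendix A-3. Then $F_0$ and its derivatives have the same asymptotic expansions as $F$ and its derivatives. By (E2), every $q$ that occurs in $F-F_0$ satisfies

$$e^{q-q_0}=O(K^{-\infty}).\tag{14}$$

By Lemma 2, $F_0$ does not belong to the differential field $\mathcal B=\mathbb C(K)(F_0',F_0'',\dots)$. By the Galois correspondence, the closed subgroup $G_1\subset G$ that fixes $\mathcal B$ moves $F_0$.

For $\sigma\in G_1$, the difference $\sigma F_0-F_0$ has zero derivative. So $\sigma\mapsto\sigma F_0-F_0$ is a nontrivial homomorphism of algebraic groups from $G_1$ to $(\mathbb C,+)$. It is surjective, and so is its differential. Hence some $X\in\mathfrak g$ satisfies $XF_0=1$.

The torus fixes $1$, so $1\in V_0$. We may therefore replace $X$ by its component in $\mathfrak g_{-q_0}$ and keep $XF_0=1$. By (E1), this component lies in $[\mathfrak g,\mathfrak g]$, and it maps $V_q$ into $V_{q-q_0}$. By (14) and (E2),

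$$XF=1+X(F-F_0)=1+O(K^{-\infty}).$$

Theorem 1(a) now gives (4). The bound on $\kappa$ follows because $F$ is asymptotic to $Jt^{-1}K^{-1/2}e^{-t^2K}$.

### 4) Almost Every LoS Matrix

Each $\mathbf h_{\rm d}$ in the last assertion has the form $\mathbf h_*+t\mathbf n$, with $\mathbf h_*$ smooth and $0<t\le T(\mathbf h_*)$. Cover the smooth boundary by countably many charts with analytic orthonormal frames. In each chart, the Taylor coefficients of $\psi$ depend continuously on $\mathbf h_*$.

The pairs $(\mathbf h_*,t)$ for which $t=T(\mathbf h_*)$, or $t$ is algebraic over $\mathbb F$, form a Borel set with countably many $t$ for each $\mathbf h_*$. This set is null by Fubini's theorem. So is its image under the smooth map $(\mathbf h_*,t)\mapsto\mathbf h_*+t\mathbf n$. ∎

## Appendix C: Proofs Required in Section V

### 1) Derivation of (7) and (8)

The Bessel identities give

$$\partial_xu=-u+w/x,\qquad\partial_xw=-w+\lambda u,$$

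and the same equations with $x$ and $\lambda$ interchanged. Hence $\partial_xp=u$ and

$$\partial_\lambda p=-\lambda^{-1}\int_0^x\partial_yw\,dy=-w/\lambda .$$

The chain rule now gives (8).

By the Bessel recurrence, $f_n(y;\lambda)$ is a combination of $u(y,\lambda)$ and $w(y,\lambda)$ with coefficients in $\mathbb Q[y,\lambda,\lambda^{-1}]$. We also have

$$y^iw=\lambda y^iu+iy^{i-1}w-\partial_y(y^iw)\qquad(i\ge0),$$

$$y^iu=iy^{i-1}u+y^{i-1}w-\partial_y(y^iu)\qquad(i\ge1).$$

The differentiated terms vanish at $y=0$. By induction, $M_i$ is a combination of $p,u,w$ with coefficients in $\mathbb Q[x,\lambda,\lambda^{-1}]$, and the coefficient of $p$ is free of $x$. Letting $x\to\infty$ identifies it as $\mu_{i-1}(\lambda)$.

### 2) Sizes and the Upper Bound

Write $\lesssim$ for an inequality that holds up to a factor $e^{o(K)}$.

The probability (5) is the Gaussian measure, centered at $\sqrt K\mathbf H_{\rm d}$, of the spectral-norm ball of radius $\sqrt x$. The squared distance from the center to this ball is

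$$\sum_j(\sqrt{\lambda_j}-\sqrt x)_+^2=\Sigma K+O(\sqrt K).$$

The ball lies in a half-space at this distance. It also contains a Euclidean ball of fixed radius within bounded distance of the nearest point. Therefore

$$F=e^{-\Sigma K+o(K)}.\tag{15}$$

The scalar case gives $p(x,\lambda_j)=e^{-d_j^2K+o(K)}$.

In any solution of (8), the last two components are $e^{-x-\lambda_j}$ times $Z(2\sqrt{\zeta_j})$ and $\sqrt{\zeta_j}\,\dot Z(2\sqrt{\zeta_j})$. Here $Z$ solves the modified Bessel equation of order zero, and $\dot Z$ is its derivative. These components are therefore $\lesssim e^{-(\sigma_j-\sqrt\gamma)^2K}$. It follows that $\|\mathbf v_j\|\lesssim e^{-d_j^2K}$, and that every solution $\tilde{\mathbf v}_j$ of (8) satisfies $\|\tilde{\mathbf v}_j\|\lesssim1$.

By (6) and (7), $F=\mathcal F(\mathbf v_1,\dots,\mathbf v_s)$, where $\mathcal F$ is multilinear with coefficients in $\mathbb C(K)$. Hence

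$$|\mathcal F(\mathbf v_1,\dots,\tilde{\mathbf v}_j,\dots,\mathbf v_s)|\lesssim e^{-(\Sigma-d_j^2)K}.\tag{16}$$

The functions in (16) span the error modes of the determinantal system. By (15), this system has $\kappa\lesssim e^{d_s^2K}$.

### 3) A Commutator That Shifts $p$

Let $E$ be the Picard–Vessiot field of all $s$ systems (8), and let $\mathfrak g$ be its Lie algebra. Put $\mathbf e=(1,0,0)^{\sf T}$.

**Lemma 3.** *If $\sigma_s^2\ne\gamma$, some $X\in[\mathfrak g,\mathfrak g]$ satisfies $X\mathbf v_s=\mathbf e$.*

*Proof:* Drop the index $s$ from $\sigma_s$, $c_s$, and $\zeta_s$. Let $W$ be the solution space of the $s$th system, $\bar G$ its Galois group, and $\bar{\mathfrak g}$ the Lie algebra of $\bar G$. Then $\mathfrak g$ maps onto $\bar{\mathfrak g}$, and $\bar G$ fixes the constant solution $\mathbf e$.

The action of $\bar{\mathfrak g}$ on $W/\mathbb C\mathbf e$ is irreducible. Indeed, an invariant line would give a solution for which $w/u$ is algebraic. Then some Bessel function $Z\neq0$ of order zero would have an algebraic logarithmic derivative. This is impossible, because that Bessel equation has Galois group $SL_2$ [17].

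Let $\mathfrak n$ be the ideal of those elements of $\bar{\mathfrak g}$ that map $W$ into $\mathbb C\mathbf e$. It is a submodule of the dual of $W/\mathbb C\mathbf e$, so it is either zero or the whole dual. In the second case $\mathfrak n=[\bar{\mathfrak g},\mathfrak n]$, and the lemma follows because $\mathbf v_s\notin\mathbb C\mathbf e$.

Suppose that $\mathfrak n=0$. The unipotent radical of $\bar G$ acts trivially on $W/\mathbb C\mathbf e$, so its Lie algebra lies in $\mathfrak n$. Thus $\bar G$ is reductive, and $\mathbb C\mathbf e$ has an invariant complement. Take a basis $(p_i,u_i,w_i)^{\sf T}$, $i=1,2$, of this complement, and solve

$$p_i=au_i+bw_i,\qquad i=1,2 .$$

The functions $a,b$ are $\bar G$-invariant, hence rational. Differentiating with (8) gives

$$a'-ca+\zeta'b=\gamma,\qquad b'-cb+(\zeta'/\zeta)a=-1/K .\tag{17}$$

At a finite point, let $\nu_a,\nu_b\ge0$ be the pole orders of $a,b$. If $\nu_a\ge1$, the first equation forces $\nu_b\ge\nu_a+1$. If $\nu_b\ge1$, the second forces $\nu_a\ge\nu_b$. Hence $a$ and $b$ are polynomials.

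Let $\delta=\deg\zeta$, which is $2$ for $\gamma>0$ and $1$ for $\gamma=0$. There are two cases.

- Suppose that $a$ has leading term $a_\nu K^\nu$ with $\nu\ge1$. The second equation shows that $b$ has leading term $(\delta a_\nu/c)K^{\nu-1}$. The coefficient of $K^\nu$ in the first equation then gives $c^2=4\gamma\sigma^2$, i.e., $\sigma^2=\gamma$.
- Suppose that $a$ is constant. The second equation gives $b=0$ and $\delta a=-1$, and the first gives $a=-\gamma/c$. Thus $\gamma>0$ and $c=2\gamma$, so again $\sigma^2=\gamma$.

Both cases contradict the hypothesis. ∎

### 4) The Lower Bound in Theorem 3

Take $X$ from Lemma 3. By Lemma 1, every elementary system for $F$ has the error mode

$$XF=F^\sharp+\sum_{j<s}\mathcal F(\mathbf v_1,\dots,X\mathbf v_j,\dots,\mathbf v_s),\qquad F^\sharp=\mathcal F(\mathbf v_1,\dots,\mathbf v_{s-1},\mathbf e).\tag{18}$$

For $s=1$ this mode is $1$, and (9) follows from (15). Let $s\ge2$. Each $X\mathbf v_j$ solves (8). By (16), the sum in (18) is $\lesssim e^{-(\Sigma-d_{s-1}^2)K}$, and $d_{s-1}<d_s$. It remains to bound $F^\sharp$ from below.

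By (7), $F^\sharp$ is the expression (6) with the last column integrated over $(0,\infty)$ instead of $(0,x)$. Therefore

$$\Delta(\boldsymbol\lambda)(F^\sharp-F)=\int_x^\infty f_n(y;\lambda_s)\,\Psi(y)\,dy,$$

where the Vandermonde identity and symmetrization give

$$\Psi(y)=\frac1{(s-1)!}\int_{[0,x]^{s-1}}\prod_{j<s}(y-y_j)\;\Delta(y_1,\dots,y_{s-1})\det[f_n(y_i;\lambda_j)]_{i,j<s}\;dy_1\cdots dy_{s-1}.$$

The product of $\Delta(y_1,\dots,y_{s-1})$ and the determinant is nonnegative. To see this, apply the Cauchy–Binet formula to the series of ${}_0F_1$, whose coefficients are positive, and use the positivity of generalized Vandermonde determinants.

Without the factor $\prod_j(y-y_j)$, the expression for $\Psi$ equals $\Delta(\lambda_1,\dots,\lambda_{s-1})F_{s-1}$. Here $F_{s-1}$ is the probability (5) for the singular values $\sigma_1,\dots,\sigma_{s-1}$ and the same $n$. That factor is at least one for $y\ge x+1$. Consequently,

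$$F^\sharp\ \ge\ \frac{F_{s-1}}{\prod_{j<s}(\lambda_s-\lambda_j)}\int_{x+1}^\infty f_n(y;\lambda_s)\,dy .$$

The density $f_n(\cdot\,;\lambda_s)$ has mean $\lambda_s+n$ and variance $2\lambda_s+n$. Since $\sigma_s^2>\gamma$, the last integral tends to one. Applying (15) to $F_{s-1}$ gives

$$F^\sharp\ge e^{-(\Sigma-d_s^2)K+o(K)}.$$

So $F^\sharp$ dominates the sum in (18). Dividing by (15) proves (9). Together with Appendix C-2, this proves Theorem 3. ∎

### 5) Proof of Corollary 1

Take $s=1$, $\sigma_1=1$, $\gamma=0$, and $x_0=x$, so that $\lambda=K$. The derivation of (7) and (8) holds for every $n\ge1$ and $i\ge1$. We have

$$H_n^k=(n-1)!\,e^{\lambda}M_{k-n+2}.$$

Multiplying the output of an elementary system for $H_n^k$ by $e^{-\lambda}/(n-1)!$ gives an elementary system for $M_{k-n+2}$. By Lemma 3, (7), and Lemma 1, the latter has the error mode $XM_{k-n+2}=\mu_{k-n+1}(\lambda)$. The original system therefore has the mode $e^\lambda\mu_{k-n+1}(\lambda)$.

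Finally, ${}_0F_1(;n;z)\le e^{2\sqrt z}$ for $z\ge0$, so (1) is $O(e^{2\sqrt{x\lambda}})$. This gives the bound on the relative amplification. ∎
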